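\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\hSig}{\widehat\Sigma}
\newcommand{\tSig}{\widetilde\Sigma}
\newcommand{\trho}{\tilde\rho}
\newcommand{\betah}{\hat\beta}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of the Error Bounds and\\ Sign Consistency of CoCoLasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CoCoLasso is a convex method for sparse regression with noisy or missing covariates. Datta and Zou (2017) bounded its estimation error and proved its sign consistency, the latter by a primal--dual witness construction and a perturbation analysis of an inverse Gram matrix. We derive both theorems from one elementary inequality. Convexity confines the estimate to an $\ell_1$ ball on which the error in the Gram matrix acts as a small additional noise. Multiplying the optimality condition by one vector then gives the error bounds, and multiplying it by another gives the support. No witness is constructed and no random matrix is inverted. The theorems are obtained under their original assumptions, with fewer restrictions on the parameters and a smaller $\ell_\infty$ bound.
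\end{abstract}

\noindent{\small\emph{MSC subject classifications:} Primary 62J07; secondary 62F12.\\
\emph{Keywords:} CoCoLasso, Error in variables, Irrepresentable condition, Sign consistency.}

\section{Introduction}\label{sec:intro}

In genomics, sensor networks and other sources of high-dimensional data, the predictors are often recorded with error or only in part. The response follows the linear model $y=X\beta^*+w$, with an $n\times p$ design $X$ and a sparse vector $\beta^*$, but the analyst sees a corrupted matrix $Z$ in place of $X$. The Lasso \cite{lasso} minimizes
\begin{equation}\label{eq:lasso}
\tfrac12\beta'\Sigma\beta-\rho'\beta+\lam\|\beta\|_1,\qquad \Sigma=\tfrac1nX'X,\quad \rho=\tfrac1nX'y,
\end{equation}
and so cannot be computed from such data. Loh and Wainwright \cite{loh12} substituted unbiased surrogates $\hSig$ and $\trho$ for $\Sigma$ and $\rho$. For example, if $Z=X+A$ and the rows of $A$ are centered with known covariance $\Sigma_A$, they take $\hSig=Z'Z/n-\Sigma_A$ and $\trho=Z'y/n$. Since $\hSig$ can be indefinite, their program is not convex. The \emph{Convex Conditioned Lasso} (CoCoLasso) of Datta and Zou \cite{dz} restores convexity by using a positive semi-definite matrix $\tSig$ nearest to $\hSig$ in the entrywise maximum norm.

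Datta and Zou proved two theorems about this estimate: $\ell_1$ and $\ell_2$ error bounds under a restricted eigenvalue condition, and recovery of the signed support under an irrepresentable condition. Both conditions concern $\Sigma$, and both proofs carry them over to $\tSig$. For the second theorem this is laborious. With $S$ the support of $\beta^*$, the proof follows the primal--dual witness method of Wainwright \cite{wain}. It solves a program restricted to $S$, controls $\tSig_{S,S}^{-1}$ and $\tSig_{S^c,S}\tSig_{S,S}^{-1}$ by a perturbation lemma from \cite{mai}, and bounds expansions of the primal and dual vectors term by term. We are not aware of a later simplification. Related selection results also work with the perturbed matrix: see S{\o}rensen, Frigessi and Thoresen \cite{sor} for the non-convex corrected Lasso, and Nouraie, Zhu and Muller \cite{nou} for the uncorrected Lasso on a noisy design. A recent review of the area is \cite{tesso}.

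In this article we prove both theorems without carrying either condition over to $\tSig$. Convexity alone gives $\|\betah\|_1\le3\|\beta^*\|_1$ for every minimizer $\betah$. The vector $(\tSig-\Sigma)\betah$ therefore obeys, up to a factor of three, the bound that one needs anyway for $(\tSig-\Sigma)\beta^*$, and it can be counted as noise. What is left is the optimality condition of a Lasso with the true Gram matrix. Each theorem follows on multiplying this condition by a suitable vector.

The ingredients have precedents. The bound on $\|\betah\|_1$ comes from the standard slow-rate computation for the Lasso \cite[Section 6.2]{buhl}. Absorbing a matrix error through the $\ell_1$ norm of the estimate is how Rosenbaum and Tsybakov \cite{rose10,rose13} obtain error bounds for their matrix uncertainty selectors, which minimize that norm by definition; the same device appears in \cite{clime}. The cone argument for the error bounds is that of Bickel, Ritov and Tsybakov \cite{brt}. Our second multiplier is a form of the Schur complement argument used for the clean Lasso by van de Geer and B\"uhlmann \cite[Lemma 6.2]{vdg}; see also \cite[Chapter 7]{buhl}. Our contribution is to combine these ideas so that the witness and the perturbation analysis are no longer needed. All of these steps are proved below. Beyond elementary convex analysis, the only result we quote is Hoeffding's inequality for sub-Gaussian sums.

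Section~\ref{sec:coco} fixes the notation and defines the estimate. Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:compare} checks that they contain those of \cite{dz}. Section~\ref{sec:summary} is a summary, and the proofs are in Section~\ref{sec:proofs}.

\section{CoCoLasso}\label{sec:coco}

For a matrix $K=(k_{ij})$ we write $\|K\|_{\max}=\max_{i,j}|k_{ij}|$ and $\|K\|_\infty=\max_i\sum_j|k_{ij}|$. The triangle inequality gives
\begin{equation}\label{eq:norms}
\|Kx\|_\infty\le\|K\|_{\max}\|x\|_1,\qquad
\|Kx\|_\infty\le\|K\|_\infty\|x\|_\infty,\qquad
\|K'z\|_1\le\|K\|_\infty\|z\|_1 .
\end{equation}
Index sets in subscripts select subvectors and submatrices, and $\Lambda_{\min}$ is the smallest eigenvalue.

The model is that of \cite{dz}. The design $X$ is deterministic, and each of its columns has squared length $n$. The errors $w_i$ are independent, centered and sub-Gaussian with parameter $\sigma^2$ (see Appendix~\ref{app:subg}). The support $S$ of $\beta^*$ has size $s$ with $1\le s<p$, and we put
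\[
B=\max_{j\in S}|\beta^*_j|,\qquad \beta^*_{\min}=\min_{j\in S}|\beta_j^*| .
\]

Let $\hSig$ and $\trho$ be surrogates for the quantities $\Sigma$ and $\rho$ in (\ref{eq:lasso}). Let $\tSig$ be any minimizer of $\|K-\hSig\|_{\max}$ over symmetric positive semi-definite $K$. A CoCoLasso estimate $\betah$ is a minimizer over $\mathbb R^p$ of
\begin{equation}\label{eq:coco}
f(\beta)=\tfrac12\beta'\tSig\beta-\trho'\beta+\lam\|\beta\|_1 .
\end{equation}
When $\tSig$ is singular, $f$ may be unbounded below, so the existence of $\betah$ is part of what we prove. Write $D=\tSig-\Sigma$. As observed in \cite{dz}, $\Sigma$ is a competitor in the definition of $\tSig$, whence
\begin{equation}\label{eq:proj}
\|D\|_{\max}\le\|\tSig-\hSig\|_{\max}+\|\hSig-\Sigma\|_{\max}\le2\|\hSig-\Sigma\|_{\max}.
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

We state the error bounds first and the selection result second. The letters $C$ and $c$ stand for positive universal constants, not necessarily the same in different formulas.

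\subsection{$\ell_1$ and $\ell_2$ error bounds}

The corruption enters only through the following hypothesis of \cite{dz}. Additive errors, multiplicative errors and missing data are treated as examples in Section 4 of that paper.

\begin{defn}[Closeness condition]\label{def:close}
The surrogates satisfy the closeness condition with parameters $\zeta,\eps_0>0$ if, for all $i,j$ and all $0<\eps\le\eps_0$,
\begin{equation}\label{eq:close}
\begin{aligned}
\Pr(|\hSig_{ij}-\Sigma_{ij}|\ge\eps)&\le C\exp(-cn\eps^2/\zeta),\\
\Pr(|\trho_j-\rho_j|\ge\eps)&\le C\exp(-cns^{-2}\eps^2/\zeta).
\end{aligned}
\end{equation}
The parameters may depend on $\beta_S^*$, on $\sigma^2$ and on the law of the corruption.
\end{defn}

Condition (\ref{eq:close}) remains true when $\zeta$ is increased. In proving their Theorems 1 and 2, Datta and Zou accordingly redefine $\zeta$ to be, respectively,
\[
\zeta_1=\max(\zeta,B^2\zeta,\sigma^2)\qquad\text{and}\qquad\zeta_2=\max(\zeta,\sigma^2).
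\]
We keep these values visible. Failure probabilities are expressed through
\[
\delta(t,z)=Cp^2\exp(-cns^{-2}t^2/z),
\]
whose constants are fixed once, in Lemma~\ref{lem:prob}. The restricted eigenvalue condition is
\begin{equation}\label{eq:re}
\Omega=\min\Big\{\frac{x'\Sigma x}{\|x\|_2^2}:\ x\ne0,\ \|x_{S^c}\|_1\le3\|x_S\|_1\Big\}>0 .
\end{equation}

\begin{thm}\label{th:error}
Assume (\ref{eq:close}) and (\ref{eq:re}), and let $0<\lam\le\eps_0$. With probability at least $1-2\delta(\lam,\zeta_1)$, the function $f$ has a minimizer, and every minimizer satisfies
\begin{equation}\label{eq:error}
\|\betah-\beta^*\|_2\le\frac{3\lam\sqrt s}{2\Omega},\qquad
\|\betah-\beta^*\|_1\le\frac{6\lam s}{\Omega},\qquad
\frac1n\|X(\betah-\beta^*)\|_2^2\le\frac{9\lam^2s}{4\Omega}.
\end{equation}
\end{thm}

\subsection{Sign consistency}

For variable selection, (\ref{eq:re}) is replaced by the minimum eigenvalue and irrepresentable conditions \cite{zhaoyu,wain}
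\begin{equation}\label{eq:irr}
C_{\min}=\Lambda_{\min}(\Sigma_{S,S})>0,\qquad
\|\Sigma_{S^c,S}\Sigma_{S,S}^{-1}\|_\infty=1-\gamma<1 .
\end{equation}
Thus $0<\gamma\le1$. Put $\phi=\|\Sigma_{S,S}^{-1}\|_\infty$.

\begin{thm}\label{th:sign}
Assume (\ref{eq:close}) and (\ref{eq:irr}). Let $0<\lam\le\eps_0$ and $0<\eps\le\min(\eps_0,C_{\min},\gamma\lam/B)$. With probability at least $1-\delta(\gamma\lam,\zeta_2)-\delta(\eps,\zeta)$:
\begin{enumerate}
\item[(a)] $f$ has exactly one minimizer $\betah$, and $\betah_{S^c}=0$;
\item[(b)] $\|\betah_S-\beta_S^*\|_\infty\le\frac32\phi\lam$;
\item[(c)] $\sign(\betah)=\sign(\beta^*)$, provided that $\beta^*_{\min}>\frac32\phi\lam$.
\end{enumerate}
\end{thm}

In the asymptotic version, every parameter may vary with $n$.

\begin{corollary}\label{cor:sign}
Assume (\ref{eq:close}) and (\ref{eq:irr}), and let $n,p\to\infty$ with
\[
\lam\le\eps_0,\qquad \beta^*_{\min}>\tfrac32\phi\lam,\qquad \gamma\lam\gg s(\zeta_1\log p/n)^{1/2}.
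\]
With probability tending to one, $\betah$ exists, is unique, has the same signs as $\beta^*$, and satisfies $\|\betah-\beta^*\|_\infty\le\frac32\phi\lam$.
\end{corollary}

\section{Comparison with the Original Theorems}\label{sec:compare}

We refer to the arXiv version of \cite{dz}. Nothing in this section is used in the proofs.

\subsection{Error bounds}

Theorem 1 of \cite{dz} gives the first two bounds in (\ref{eq:error}) with unspecified constants. It requires $\lam\le\min(\eps_0,12\eps_0B)$, and its failure probability has the form
\[
\delta(\lam,\zeta_1)+Cp^2\exp(-cn\eps^2/\zeta_1),\qquad \eps\le\min\{\eps_0,\Omega/(64s)\}.
\]
The second term is the cost of carrying (\ref{eq:re}) over to $\tSig$. Theorem~\ref{th:error} has neither this term nor the restriction $\lam\le12\eps_0B$.

\subsection{Signed support}

Theorem 2 of \cite{dz} allows $\lam\le\min(\eps_0,4\eps_0/\gamma)$, which is our range because $\gamma\le1$. Its failure probability has the form $\delta(\gamma\lam,\zeta_2)+\delta(\eps,\zeta_2)$. Its part (b) has the bound $\kappa\lam$, and its part (c) assumes $\beta^*_{\min}\ge\kappa\lam$, where
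\[
\kappa=4\phi+C_{\min}^{-1/2}>\tfrac32\phi .
\]
Finally, it requires $\eps\le\min\{\eps_1,\lam/(\lam\eps_2+\eps_3)\}$ for certain positive constants $\eps_i$. Theorem~\ref{th:sign} yields this statement with $\eps_1=\min(\eps_0,C_{\min})$, $\eps_3=B/\gamma$ and any $\eps_2>0$.

No value of $\eps$ covered by the original proof is lost. That proof needs
\[
\eps\le\min\Big\{\eps_0,\ \frac{C_{\min}}2,\
\frac{\gamma\lam}{\phi\,[\,8(2-\gamma)(\lam+2+B\|\Sigma_{S,S}\|_\infty)+\gamma\lam\,]}\Big\},
\]
and the last entry is below $\gamma\lam/B$ because $\phi\|\Sigma_{S,S}\|_\infty\ge1$.

The constants $\eps_i$ thus involve $\gamma$ in both proofs, although the statement in \cite{dz} does not list this dependence. It can be removed if $\zeta$ is enlarged to $\zeta_1$, as in the first theorem. Given any $0<\eps\le\min(\eps_0,C_{\min})$, apply Theorem~\ref{th:sign} with $\min(\eps,\gamma\lam/B)$ in place of $\eps$. Since $\delta(\gamma\lam/B,\zeta)\le\delta(\gamma\lam,\zeta_1)$, the failure probability is at most $2\delta(\gamma\lam,\zeta_1)+\delta(\eps,\zeta)$.

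\section{Summary}\label{sec:summary}

The error bounds and the support recovery of CoCoLasso are two cases of inequality (\ref{eq:key}) below. The eigenvalues of $\tSig_{S,S}$ matter only for the uniqueness of the estimate. The argument uses nothing about $\tSig$ except that it is positive semi-definite and satisfies (\ref{eq:proj}). It therefore applies, with other constants, to any positive semi-definite matrix whose distance from $\hSig$ is within a fixed factor of the smallest possible.

\section{Proofs}\label{sec:proofs}

All sources of error are collected in the single quantity
\begin{equation}\label{eq:eta}
\eta=\|\trho-\Sigma\beta^*\|_\infty+3\|\beta^*\|_1\|D\|_{\max}.
\end{equation}

\subsection{Proof of Theorem \ref{th:error}}

Two lemmas serve both theorems. The first is a union bound, as in \cite{dz}, and the second is deterministic.

\begin{lemma}\label{lem:prob}
Assume (\ref{eq:close}). For suitable universal constants in $\delta$ and all $0<t\le\eps_0$,
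\[
\Pr(\|\trho-\Sigma\beta^*\|_\infty>t/4)\le\delta(t,\zeta_2),\qquad
\Pr(s\|D\|_{\max}>t/12)\le\delta(t,\zeta).
\]
\end{lemma}

\begin{proof}
We have $\trho-\Sigma\beta^*=(\trho-\rho)+X'w/n$. On the first event, some coordinate of one of these two vectors exceeds $t/8$ in absolute value. On the second event, by (\ref{eq:proj}), some entry of $\hSig-\Sigma$ exceeds $t/(24s)$ in absolute value. Sum the bounds (\ref{eq:close}) and (\ref{eq:hoeff}) over coordinates and entries, and use $s\ge1$.
\end{proof}

\begin{lemma}\label{lem:key}
Suppose that $\eta\le\lam/2$. Then $f$ has a minimizer. For every minimizer $\betah$, the error $v=\betah-\beta^*$ satisfies $\|\Sigma v\|_\infty\le\lam+\eta$ and
\begin{equation}\label{eq:key}
h'\Sigma v\le(\lam+\eta)\|h_S\|_1-(\lam-\eta)\|v_{S^c}\|_1
\qquad\text{for all $h\in\mathbb R^p$ with $h_{S^c}=v_{S^c}$.}
\end{equation}
\end{lemma}

\begin{proof}
The smooth part of $f$ has gradient
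\[
\tSig\beta-\trho=\Sigma(\beta-\beta^*)-e(\beta),\qquad e(\beta)=\trho-\Sigma\beta^*-D\beta .
\]
By (\ref{eq:norms}), $\|e(\beta)\|_\infty\le\eta$ on the ball $\mathcal K=\{\beta:\|\beta\|_1\le3\|\beta^*\|_1\}$. The smooth part is convex, so it lies above its tangent plane at $\beta^*\in\mathcal K$. Hence, for all $\beta$,
\[
f(\beta)-f(\beta^*)\ge-\frac\lam2\|\beta-\beta^*\|_1+\lam\|\beta\|_1-\lam\|\beta^*\|_1
\ge\frac\lam2\big(\|\beta\|_1-3\|\beta^*\|_1\big).
\]
Thus $f>f(\beta^*)$ outside the compact set $\mathcal K$. Minimizers therefore exist, and all of them lie in $\mathcal K$.

The optimality condition $0\in\partial f(\betah)$ now reads
\[
\Sigma v=e(\betah)-\lam u,\qquad\text{with}\quad
\|e(\betah)\|_\infty\le\eta,\quad\|u\|_\infty\le1,\quad u_j\betah_j=|\betah_j|\ \text{ for all } j.
\]
This gives $\|\Sigma v\|_\infty\le\lam+\eta$, so $h_j(\Sigma v)_j\le(\lam+\eta)|h_j|$ for $j\in S$. For $j\notin S$ we have $h_j=v_j=\betah_j$, so $h_j(\Sigma v)_j\le(\eta-\lam)|v_j|$. Summing over $j$ gives (\ref{eq:key}).
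\end{proof}

\begin{proof}[Proof of Theorem \ref{th:error}]
Use the two bounds of Lemma~\ref{lem:prob} with $t=\lam$ and $t=\lam/\max(1,B)$, respectively. Since $\|\beta^*\|_1\le sB$, we get $\eta\le\lam/2$ with probability at least $1-2\delta(\lam,\zeta_1)$. On this event Lemma~\ref{lem:key} applies, and the choice $h=v$ gives
\[
0\le v'\Sigma v\le\frac\lam2\big(3\|v_S\|_1-\|v_{S^c}\|_1\big).
\]
So $\|v_{S^c}\|_1\le3\|v_S\|_1$, and by (\ref{eq:re}),
\[
\Omega\|v\|_2^2\le v'\Sigma v\le\tfrac32\lam\sqrt s\,\|v\|_2 .
\]
This proves the first and third bounds in (\ref{eq:error}). The second follows from $\|v\|_1\le4\|v_S\|_1\le4\sqrt s\,\|v\|_2$.
\end{proof}

\subsection{Proof of Theorem \ref{th:sign}}

Here we choose $h$ so that $Xh$ is the residual of $Xv$ after regression on the columns in $S$.

\begin{proof}[Proof of Theorem \ref{th:sign}, part (a)]
Use the two bounds of Lemma~\ref{lem:prob} with $t=\gamma\lam$ and $t=\eps$, respectively. With the stated probability,
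\begin{equation}\label{eq:event}
\eta\le\frac{\gamma\lam}4+\frac{B\eps}4\le\frac{\gamma\lam}2
\qquad\text{and}\qquad s\|D\|_{\max}<C_{\min}.
\end{equation}
We work on this event, where Lemma~\ref{lem:key} applies. Let $\betah$ be any minimizer, let $v=\betah-\beta^*$, and take
\[
h_S=-\Sigma_{S,S}^{-1}\Sigma_{S,S^c}\,v_{S^c},\qquad h_{S^c}=v_{S^c}.
\]
Then $\Sigma h$ vanishes on $S$ and $v-h$ vanishes off $S$, so $h'\Sigma v=h'\Sigma h\ge0$. Also $\|h_S\|_1\le(1-\gamma)\|v_{S^c}\|_1$, by (\ref{eq:norms}) and (\ref{eq:irr}). Hence (\ref{eq:key}) and (\ref{eq:event}) give
\[
0\le h'\Sigma v\le\big\{(2-\gamma)\eta-\gamma\lam\big\}\|v_{S^c}\|_1\le-\frac{\gamma^2\lam}2\|v_{S^c}\|_1 .
\]
Therefore $\betah_{S^c}=v_{S^c}=0$.

All minimizers thus lie in the subspace $\{\beta:\beta_{S^c}=0\}$. For $x\ne0$ in this subspace,
\[
x'\tSig x\ge x'\Sigma x-\|D\|_{\max}\|x\|_1^2\ge(C_{\min}-s\|D\|_{\max})\|x\|_2^2>0 .
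\]
So $f$ is strictly convex there, and the minimizer is unique.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sign}, parts (b) and (c)]
Since $v_{S^c}=0$, we have $v_S=\Sigma_{S,S}^{-1}(\Sigma v)_S$. By Lemma~\ref{lem:key}, $\|v_S\|_\infty\le\phi(\lam+\eta)\le\frac32\phi\lam$, which is (b). Under the hypothesis of (c), $|\betah_j-\beta_j^*|<|\beta_j^*|$ for every $j\in S$, so $\betah_j$ has the sign of $\beta_j^*$. Off $S$, both vanish.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sign}]
Take $\eps=\gamma\lam/\max(1,B)$, so that $\eps\le\min(\eps_0,\gamma\lam/B)$. Since $1/C_{\min}$ is an eigenvalue of $\Sigma_{S,S}^{-1}$, it is at most $\phi$. Together with $B\ge\beta^*_{\min}>\phi\lam$, this gives $\eps\le\lam/B<1/\phi\le C_{\min}$. Theorem~\ref{th:sign} therefore applies, and its failure probability is at most $2\delta(\gamma\lam,\zeta_1)$, which tends to zero.
\end{proof}

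\appendix
\section{Sub-Gaussian Sums}\label{app:subg}

We call $w_i$ sub-Gaussian with parameter $\sigma^2$ if $\Pr(|w_i|>t)\le2\exp\{-t^2/(2\sigma^2)\}$ for all $t>0$. For independent centered variables of this kind, Hoeffding's inequality \cite[Lemma 5.5 and Proposition 5.10]{roman} states that
\[
\Pr(|a'w|\ge t)\le C\exp\{-ct^2/(\sigma^2\|a\|_2^2)\}
\]
for every fixed $a\ne0$ and every $t>0$. Each column of $X/n$ has squared length $1/n$, so
\begin{equation}\label{eq:hoeff}
\Pr\big(|(X'w/n)_j|\ge t\big)\le C\exp(-cnt^2/\sigma^2),\qquad j=1,\dots,p .
\end{equation}

\end{document}
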